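# Learning Local Transductions by Semidefinite Programming is Hardest for Logarithmic Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local transductions studied here slide a centered window of length $k$ over the input and emit at most one symbol per position. Fitting one to a dictionary of unaligned string pairs is NP-hard. We ask how the difficulty depends on $k$ and on the total length $N$ of the dictionary. For $3\le k\le\sqrt N$, empirical risk under zero–one or Levenshtein loss can be minimized in time $2^{O(N\log k/k)}$. A linear program of the same size finds a cheapest consistent rule table for any rule costs. For $2\log N\le k\le\sqrt N$ we prove unconditionally that this size is optimal up to the constant in the exponent, even for semidefinite programs, binary alphabets and approximate solutions. The constraints of the program may depend on the dictionary, but not on the costs. Over binary alphabets, the worst case over all windows is $2^{\Theta(N\log\log N/\log N)}$.

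**Keywords:** Machine learning, local transductions, letter-to-sound rules, dynamic programming, semidefinite programming, lower bounds

## 1. Introduction

A letter-to-sound system decides how to pronounce a letter by inspecting a window of text around it. Its rules are usually learned from a dictionary that does not say which letters are responsible for which sounds. Jansche (2004) showed that it is NP-complete to decide whether any set of rules fits such a dictionary. His analysis treats each window as one symbol of a larger alphabet, which turns the transduction into a morphism of free monoids. Work on the complexity of string morphisms (Fernau et al., 2016) likewise treats input symbols as unrelated.

This step discards the fact that neighboring windows overlap. We show that the overlap limits how hard the learning problem can be. For one broad class of methods, we also construct dictionaries that reach the limit.

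Quantitative hardness results have usually assumed the exponential time hypothesis, which has now been refuted (see MIT Hardness Group, 2026). We prove unconditional bounds on the size of linear and semidefinite programs instead. This model goes back to Yannakakis (1991), and it includes the usual forms of dynamic programming (Martin et al., 1990). Our main result is that finding a cheapest consistent set of rules takes programs of size $2^{\Theta(N\log k/k)}$ in the worst case, for $2\log N\le k\le\sqrt N$.

The lower bound follows the strategy of Lee et al. (2015), who derive bounds on semidefinite programs from bounds on the degree of sums of squares. Their theorem replaces each of $n$ Boolean variables by a variable whose domain grows at least polynomially in $n$, as does the theorem of Kothari et al. (2017) for linear programs. Our gadgets for logarithmic windows only have room for much smaller domains. Exponential bounds for linear and semidefinite formulations of Boolean problems have appeared recently (arXiv:2612.35578), but encoding one Boolean constraint per $k$ letters leads only to the exponent $N/k$. The factor $\log k$ requires a bound $d^{\Omega(n)}$ for $O(n)$ constraints over a domain of any sufficiently large size $d$. We prove that bound in full, starting from a published theorem on parity equations. The proof smooths matrices through their square roots. We believe this idea also occurs in recent work on exponential bounds, and we claim no priority for it.

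Section 2 defines the learning problem and its relaxations. Section 3 proves the upper bounds and then the lower bounds. Section 4 states what remains open.

## 2. The learning problem

### 2.1. Windows and tables

A *dictionary* $D$ is a finite list of *entries* $\langle x,y\rangle\in\Sigma^+\times\Gamma^*$. Its size is $N=\|D\|=\sum(|x|+|y|)$. We assume $N\ge4$ and $|\Gamma|\le N$. The window length is an odd number $k=2h+1\ge3$, and logarithms are binary.

DEFINITION 1 (Table). The *windows* of $x$ are the $|x|$ factors of length $k$ of $\#^hx\#^h$, where $\#\notin\Sigma$. A *table* $f$ assigns an output in $\Gamma\cup\{\varepsilon\}$ to every window occurring in $D$. The string $f^*(x)$ is the concatenation of the outputs of the windows of $x$, from left to right. The table is *consistent* if $f^*(x)=y$ for every entry.

A *rule* is a pair $(W,\gamma)$ consisting of a window and an output. Costs on rules express prior preferences, for example against silent consonants. The loss $L$ will be zero–one loss or Levenshtein distance.

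PROBLEM 1 (Table Minimization). *Instance:* A dictionary $D$, a window length $k$, and nonnegative rule costs $c(W,\gamma)$. *Question:* Which table minimizes
$$\sum_{\langle x,y\rangle\in D}L(f^*(x),y)+\sum_W c(W,f(W))\,?$$

With all costs zero, this is empirical risk minimization.

### 2.2. Linear and semidefinite relaxations

Two finite sets of vectors describe the learner's options.

DEFINITION 2 (Rule and loss vectors). The set $\mathrm{Rules}(D,k)$ contains, for each consistent table, the 0/1 vector indicating which rules it uses. The set $\mathrm{Losses}(D,k)$ contains, for each table, the vector of its losses on the entries of $D$.

Minimizing a linear function over the first set finds a cheapest consistent table. Minimizing over the second is empirical risk minimization with given word frequencies.

DEFINITION 3 (Relaxation). Let $X$ be a finite set of nonnegative vectors. A *semidefinite relaxation of size* $r\ge1$ is a set $K\supseteq X$ that is an affine image of the intersection of an affine space with the cone of real $r\times r$ positive semidefinite (PSD) matrices. It has *ratio* $\alpha\ge1$ if
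$$\inf_{p\in K}c\cdot p\ \ge\ \frac1\alpha\min_{p\in X}c\cdot p$$
for every 0/1 vector $c$. It is *exact* if $K$ is the convex hull of $X$.

A *linear* relaxation with $r$ inequalities is the special case of diagonal matrices. A relaxation may depend on $D$ and $k$ in any way, and nothing is charged for finding it. It must serve for all objectives $c$.

## 3. Computational complexity

### 3.1. Optimization problem

Put $w=\min\{k,\sqrt N\}$ and $t=\lfloor w/8\rfloor$. Call an input *short* if its length is at most $t$, and *long* otherwise. If $|x|\le h$, every window of $x$ contains $\#x\#$, so $x$ shares no window with a different input. Short inputs can therefore be handled separately.

We order the remaining windows so that the dictionary seldom moves backward in the order. The proof uses minimizers (Schleimer et al., 2003; Roberts et al., 2004). It treats periodic text separately, as do Kempa and Kociumaka (2019).

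LEMMA 1. *Let $t\ge2$. The windows of long inputs can be partitioned into cells $\mathcal C_1,\dots,\mathcal C_q$ of at most $t$ windows each, and the long inputs of all entries can be cut into at most $7N/t$ pieces in total, so that the cell index never decreases within a piece. The cells and their order can be found in time $2^{O(N\log t/t)}$.*

*Proof.* The *core* of a window $W_1\cdots W_k$ is $W_t\cdots W_{k-t+1}$. Call the window *periodic* if its core has a period at most $t$.

Consider two periodic windows at distance at most $t$ in one input, with least core periods $p$ and $p'$. Their cores overlap in at least $k-3t\ge2t$ symbols. By the theorem of Fine and Wilf (1965), a string of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. This period extends from the overlap to both cores. Hence $p=p'$, the union of the cores has period $p$, and all windows in between are periodic.

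Call a maximal interval of positions with periodic windows a *stretch*. Different stretches of $x$ start more than $t$ apart. A long input therefore has at most $2|x|/t$ stretches. We cut at both ends of each.

In a periodic window, extend the core to the maximal factor $W_\ell\cdots W_{\ell'}$ with the same least period $p$. Form and order the cells of periodic windows as follows, breaking ties arbitrarily.

1. First come the windows with $\ell>1$, as singletons, by decreasing $\ell$.
2. Next come the windows with $\ell=1$ and $\ell'=k$. Two of these share a cell if they have the same $p$ and their prefixes of length $p$ are rotations of each other. Such a cell has at most $p\le t$ members.
3. Last come the windows with $\ell=1$ and $\ell'<k$, as singletons, by decreasing $\ell'$.

Along a stretch, $W_\ell\cdots W_{\ell'}$ is the visible part of one fixed periodic factor of the padded input. As the window moves right, $\ell$ decreases strictly until it reaches 1, and $\ell'$ decreases strictly once it is below $k$. The windows of the second kind in the stretch all lie in one cell. So the cell index never decreases along a stretch.

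The nonperiodic windows are singleton cells, placed after all the others. Each such window has $t$ factors of length $k-t+1$. These factors are distinct, since two equal ones would give the core a period less than $t$. Order all strings of this length uniformly at random, and let $\mu(W)\in\{1,\dots,t\}$ be the starting position of the least such factor of $W$. Sort the nonperiodic windows by decreasing $\mu$.

Consecutive nonperiodic windows $W,W'$ satisfy $\mu(W')=\mu(W)-1$ unless $\mu(W)=1$ or $\mu(W')=t$. This exception has probability at most $2/t$, and we cut wherever it occurs. Some ordering gives at most $2N/t$ such cuts. There are also at most $4N/t$ cuts at stretches and at most $N/t$ long entries, so there are at most $7N/t$ pieces.

The partition into cells is computable in polynomial time and does not depend on the random ordering. To order the cells deterministically, try all ways of cutting into at most $7N/t$ pieces. For each, attempt a topological sort of the uncut steps between distinct cells. □

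We now process the cells in order, in the manner of the marking algorithm for patterns of Day et al. (2017).

THEOREM 1. *For arbitrary alphabets and either loss, Problem 1 can be solved with $2^{O(N\log w/w)}$ arithmetic operations, where $w=\min\{k,\sqrt N\}$. Moreover, $\mathrm{Rules}(D,k)$ has an exact linear relaxation of size $2^{O(N\log w/w)}$.*

*Proof.* Assume first that $t\ge2$. We build a layered acyclic graph with stages $0,\dots,q$.

A position of a long input is *done* at stage $j$ if its window belongs to $\mathcal C_1\cup\dots\cup\mathcal C_j$. The gap between two adjacent positions is *open* if exactly one of them is done. The done positions form a prefix of each piece, so at most $g=\lfloor14N/t\rfloor$ gaps are open.

A *state* at stage $j$ assigns to each open gap of an entry $\langle x,y\rangle$ an offset in $\{0,\dots,|y|\}$. Offsets must be nondecreasing along each entry. The two ends of $x$ always have offsets $0$ and $|y|$. Reading offsets as positions in the concatenation of all outputs shows that each stage has at most $\binom{N+g}{g}$ states. Stages $0$ and $q$ have one state each.

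A *segment* of $\mathcal C_j$ is a maximal interval of positions whose windows lie in $\mathcal C_j$. Each end of a segment is an end of the input, or is open at stage $j-1$, or is open at stage $j$. Take a state at stage $j-1$ and a state at stage $j$. Suppose they agree on their common gaps, and give each segment of $\mathcal C_j$ a left offset no greater than its right offset. Then join them by one arc for every assignment of outputs to $\mathcal C_j$. The *loss* of this arc is the sum, over these segments, of the Levenshtein distance between the segment's output and the factor of $y$ between its offsets.

A gap between cells $\mathcal C_i$ and $\mathcal C_j$, with $i<j$, is open exactly at stages $i,\dots,j-1$. A complete path therefore gives it a single offset. So a complete path amounts to a table on the long inputs together with a factorization of each $y$ into one factor per segment. Levenshtein distance satisfies
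$$L(v_1\cdots v_e,y)=\min_{y=y_1\cdots y_e}\sum_iL(v_i,y_i).$$
Hence the least loss of a path with a given table is the loss of that table.

For each distinct short input, append one more stage with a single state. Give it one arc for each of the at most $(N+1)^t$ assignments to the windows of that input, carrying the loss of the corresponding entries. The whole graph has at most
$$N\binom{N+g}{g}^2(N+1)^t=2^{O(N\log t/t)}$$
arcs, where we used $t\le\sqrt N$.

Add the rule costs to the arcs. A shortest path then solves Problem 1 for Levenshtein loss. For zero–one loss, try each of the at most $2^{N/t}$ sets of long entries to be reproduced correctly. Keep the arcs that match those entries exactly, charge 1 for every other long entry, and evaluate short entries directly.

For the relaxation, keep only the arcs of loss zero and consider unit flows from the first state to the last. These are the convex combinations of paths, and they are described by equations and one inequality per arc. Let coordinate $(W,\gamma)$ be the total flow on arcs that assign $\gamma$ to $W$. The image is the convex hull of $\mathrm{Rules}(D,k)$.

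If $t<2$, treat all inputs as long, and use singleton cells and one piece per position. The same construction gives $2^{O(N)}$, which is the asserted bound because $w<16$. □

### 3.2. Parity equations

The lower bounds start from the following theorem of Grigoriev (2001) and Schoenebeck (2008). Write $z_I=\prod_{i\in I}z_i$.

FACT. *There are constants $C\ge1$ and $\delta>0$ such that, for all large $n$, there is an unsatisfiable system of $m\le Cn$ equations*
$$z_{j_1}z_{j_2}z_{j_3}=\beta_j\qquad(1\le j\le m)$$
*over $z\in\{-1,1\}^n$, each on three distinct variables, with the following property. There is a linear functional $\tilde{\mathbb E}$ on the real functions of $z$ such that:*

- *$\tilde{\mathbb E}[1]=1$, and $|\tilde{\mathbb E}[z_I]|\le1$ for every $I$;*
- *$\tilde{\mathbb E}[z_{j_1}z_{j_2}z_{j_3}]=\beta_j$ for every $j$;*
- *$\tilde{\mathbb E}[P^2]\ge0$ for every polynomial $P$ of degree at most $\delta n$.*

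Here the usual functional is extended by zero to monomials of higher degree. Fix such a system, and let $F(z)$ count the equations violated by $z$. Then $1\le F\le m$, although $\tilde{\mathbb E}[F]=0$.

We replace each sign by an element of $\Omega=\{0,1\}^b$, and put $d=2^b$. A *mask* is a tuple $s\in(\Omega\setminus\{0\})^n$. It turns $u\in\Omega^n$ into the signs $z(s,u)_i=(-1)^{s_i\cdot u_i}$. A triple $\tau\in\Omega^3$ is *bad for $(j,s)$* if
$$\prod_{l=1}^3(-1)^{s_{j_l}\cdot\tau_l}\ne\beta_j.$$
Thus $F(z(s,u))$ counts the $j$ for which $u^j=(u_{j_1},u_{j_2},u_{j_3})$ is bad.

DEFINITION 4 (Simulation). A set $X$ *simulates the system over $\Omega$* if there are points $p_u\in X$ and 0/1 vectors $c_s$ such that, for all $u$ and all masks $s$,
$$c_s\cdot p_u=F(z(s,u))\qquad\text{and}\qquad\min_{p\in X}c_s\cdot p\ge1.$$

The next lemma says that averaging a PSD-valued function through a random mask gives a sum of squares whose terms of high degree are small. All expectations are uniform. For a matrix-valued function $Q$, put $\|Q\|=(\mathbb E_u\|Q(u)\|_{\mathrm F}^2)^{1/2}$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

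LEMMA 2. *Let $Q$ map $\Omega^n$ to PSD matrices of any fixed size, and let $\theta=d^{-1/4}$. For each mask $s$ there is a PSD matrix $G_s$, with blocks $G_s[I,J]$ indexed by $I,J\subseteq\{1,\dots,n\}$, such that for all $z$*
$$\mathbb E_u[Q(u)\mid z(s,u)=z]=\sum_{I,J}\theta^{|I|+|J|}z_Iz_J\,G_s[I,J].\tag{1}$$
*Moreover, $\mathbb E_s\|G_s\|_{\mathrm F}\le2^n\|Q\|$.*

*Proof.* We use induction on $n$. For $n=0$ take $G=Q$.

For $n>0$, fix $s_n$. Let $Q_+$ and $Q_-$ be the averages of $Q$ over those $u_n$ with $(-1)^{s_n\cdot u_n}=1$ and $-1$, respectively. They are functions of $u_1,\dots,u_{n-1}$. Using PSD square roots, define pointwise
$$M=\frac{Q_+^{1/2}+Q_-^{1/2}}2,\qquad \Delta=\frac{Q_+^{1/2}-Q_-^{1/2}}2,\qquad B=\begin{pmatrix}M\\ \theta^{-1}\Delta\end{pmatrix},\qquad Q'=BB^{\mathsf T}.$$
Then $Q'$ is PSD, and its four blocks satisfy
$$Q_{z_n}=(M+z_n\Delta)^2=\sum_{a,a'\in\{0,1\}}(\theta z_n)^{a+a'}Q'[a,a'].$$
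Apply the induction hypothesis to $Q'$, and split each resulting block into four. Let $a$ and $a'$ record whether $n\in I$ and $n\in J$. This gives (1).

Since $Q'$ does not depend on $s_1,\dots,s_{n-1}$, it remains to prove $\mathbb E_{s_n}\|Q'\|\le2\|Q\|$. The mean $\bar Q=\mathbb E_{u_n}Q$ equals $(Q_++Q_-)/2=M^2+\Delta^2$. The matrices $BB^{\mathsf T}$ and $B^{\mathsf T}B$ have the same Frobenius norm, so pointwise
$$\|Q'\|_{\mathrm F}=\|M^2+\sqrt d\,\Delta^2\|_{\mathrm F}\le\|\bar Q\|_{\mathrm F}+(\sqrt d-1)\|\Delta^2\|_{\mathrm F}.\tag{2}$$

We bound $\Delta^2$ by the argument of Powers and Størmer (1970). Work in an orthonormal eigenbasis of $\Delta$, with eigenvalues $\eta_i$. Both $M+\Delta$ and $M-\Delta$ are PSD, so $M_{ii}\ge|\eta_i|$. The diagonal entries of $Q_+-Q_-=2(M\Delta+\Delta M)$ are $4\eta_iM_{ii}$. Therefore
$$\|Q_+-Q_-\|_{\mathrm F}^2\ge16\sum_i\eta_i^4=16\|\Delta^2\|_{\mathrm F}^2.\tag{3}$$

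On the other hand, $Q_+-Q_-=2\,\mathbb E_{u_n}[(-1)^{s_n\cdot u_n}Q]$. The $d-1$ characters indexed by $s_n$ are orthonormal. Bessel's inequality, applied to each matrix entry, gives
$$\mathbb E_{s_n}\|Q_+-Q_-\|^2\le\frac{4\|Q\|^2}{d-1}.\tag{4}$$
Combining (2)–(4) with $\|\bar Q\|\le\|Q\|$, the triangle inequality and Cauchy–Schwarz yields
$$\mathbb E_{s_n}\|Q'\|\le\left(1+\frac{\sqrt d-1}{2\sqrt{d-1}}\right)\|Q\|\le2\|Q\|.\qquad\square$$

Fix a power of two $d_0$ with $d_0^{\delta/8}\ge16$.

THEOREM 2. *Let $d\ge d_0$, and let $n$ exceed a suitable absolute constant. If $X$ simulates the system over $\Omega$, then every semidefinite relaxation of $X$ with size $r$ and ratio $\alpha$ satisfies $\alpha r\ge d^{\delta n/8}$.*

*Proof.* We first extract a factorization in the standard way (Gouveia et al., 2013). The ranges of all feasible matrices lie in the range of a feasible matrix of maximum rank. After restricting to that subspace, the program is strictly feasible.

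The affine function $c_s\cdot p-1/\alpha$ is nonnegative on the relaxation. By semidefinite duality, it equals the inner product of the feasible matrix with some PSD matrix, plus a nonnegative constant. Choose a feasible preimage of each $p_u$, and absorb the constant in one extra dimension. We obtain PSD matrices $A_s$ and $Q(u)$ of size at most $r+1$ with
$$F(z(s,u))-1/\alpha=\operatorname{tr}(A_sQ(u)).\tag{5}$$

Let $\bar A=\mathbb E_sA_s$. Its range contains the range of every $A_s$. Replace $A_s$ by $\bar A^{-1/2}A_s\bar A^{-1/2}$, inverting on that range, and replace $Q(u)$ by $\bar A^{1/2}Q(u)\bar A^{1/2}$. This preserves (5), and now
$$\mathbb E_s\operatorname{tr}A_s\le r+1,\qquad \|Q(u)\|_{\mathrm F}\le\operatorname{tr}Q(u)=\mathbb E_sF(z(s,u))-1/\alpha\le m.$$
By Lemma 2 and Markov's inequality, some mask $s$ satisfies both $\operatorname{tr}A_s\le3(r+1)$ and $\|G_s\|_{\mathrm F}\le3\cdot2^nm$.

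For this mask, put $H_{IJ}=\operatorname{tr}(A_sG_s[I,J])$. The matrix $H$ is PSD, because $\sum_{I,J}v_Iv_JG_s[I,J]$ is PSD for every real vector $v$. By Cauchy–Schwarz, $|H_{IJ}|\le9(r+1)2^nm$. Averaging (5) over the $u$ with $z(s,u)=z$ gives
$$F(z)-1/\alpha=\sum_{I,J}\theta^{|I|+|J|}H_{IJ}\,z_Iz_J.$$

Now apply $\tilde{\mathbb E}$. The left side becomes $-1/\alpha$. The terms with $|I|,|J|\le\delta n$ form a sum of squares of polynomials of degree at most $\delta n$, so their contribution is nonnegative. There are at most $4^n$ other terms, and each has $\theta^{|I|+|J|}\le d^{-\delta n/4}$. Hence
$$1/\alpha\le9(r+1)\,m\,8^nd^{-\delta n/4}.$$
For large $n$ we have $18m\,8^n\le16^n\le d^{\delta n/8}$. Since $r+1\le2r$, the claim follows. □

### 3.3. Cheapest consistent tables

We now build a binary dictionary that simulates the system with $O(k)$ symbols per equation, where $d$ is a fixed power of $k$. The first gadget gives an abstract symbol several windows of its own.

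DEFINITION 5 (Symbol gadget). Let $1\le\lambda<k$, and take an alphabet of at most $2^{k-\lambda-1}$ symbols. Give each symbol $\sigma$ a distinct binary code $\kappa(\sigma)$ of length $k-\lambda+1$ that begins and ends with 1. Put
$$[\sigma_1\cdots\sigma_e]=0^k\kappa(\sigma_1)\,0^k\cdots0^k\kappa(\sigma_e)\,0^k.$$
The *slots* of $\sigma$ are the windows $0^{\lambda-a}\kappa(\sigma)0^{a-1}$, numbered $a=1,\dots,\lambda$.

For example, with $k=7$ and $\lambda=3$, the code $10011$ has the slots $0010011$, $0100110$ and $1001100$.

All slots are distinct. A window of $[\sigma_1\cdots\sigma_e]$ meets at most one of the codes. If it contains only part of that code, its first and last 1 are too close together for it to be a slot. So the slots met in this input are exactly those of $\sigma_1$ in order, then those of $\sigma_2$, and so on.

The second gadget looks up a triple in a list, with wildcards absorbing the rest of the list. Lookups of this kind are familiar from hardness proofs for string morphisms (Fernau et al., 2016).

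DEFINITION 6 (Equation gadget). For a binary string $v$, let $\tilde v$ be $v$ with a 0 inserted after each bit. For $\tau\in\Omega^3$, let $e_\tau$ be the string of length $d^3$ whose only 1 is at the position indexed by $\tau$. Put
$$\operatorname{tag}(\tau)=110\,\tilde e_\tau,\qquad\operatorname{rec}(\tau)=\operatorname{tag}(\tau)\,\tilde\tau_1\tilde\tau_2\tilde\tau_3.$$
Let $Y$ be the concatenation of all the records $\operatorname{rec}(\tau)$, and let $\lambda=|Y|\le4d^6$. Take symbols $\mathsf U_i$ for $i\le n$ and $\mathsf P_j,\mathsf T_j,\mathsf S_j$ for $j\le m$. The entry for equation $j$ is
$$\big\langle[\mathsf P_j\,\mathsf T_j\,\mathsf U_{j_1}\mathsf U_{j_2}\mathsf U_{j_3}\,\mathsf S_j],\ Y\big\rangle.$$

Let $D$ consist of these $m$ entries. The construction is possible whenever
$$n+3m\le2^{k-\lambda-1},\tag{6}$$
and then $\|D\|\le14km$. The factor $11$ occurs in $Y$ only at the beginnings of records.

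LEMMA 3. *If (6) holds, then $\mathrm{Rules}(D,k)$ simulates the system over $\Omega$.*

*Proof.* To *write* a string $v$ on a symbol means to assign the letters of $v$ to its first $|v|$ slots and $\varepsilon$ to its other slots. Given $u$, write $\tilde u_i$ on $\mathsf U_i$ and $\operatorname{tag}(u^j)$ on $\mathsf T_j$. On $\mathsf P_j$ and $\mathsf S_j$, write the parts of $Y$ before and after $\operatorname{rec}(u^j)$. Erase every window that is not a slot. This table is consistent. Let $p_u$ be its rule vector.

Call the first $2b$ slots of each $\mathsf U_i$ and the first $3+2d^3$ slots of each $\mathsf T_j$ *active*. The vector $c_s$ gives cost 1 to the following rules and cost 0 to all others:

1. a nonempty output at a window that is neither active nor a slot of some $\mathsf P_j$ or $\mathsf S_j$;
2. the empty output at an active slot;
3. the output 0 at either of the first two slots of a symbol $\mathsf T_j$;
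4. for each $\tau$ that is bad for $(j,s)$, the output 1 at the slot of $\mathsf T_j$ numbered by the position of the last 1 in $\operatorname{tag}(\tau)$.

The table built from $u$ pays only under item 4, once for each bad triple $u^j$. Thus $c_s\cdot p_u=F(z(s,u))$.

Suppose some consistent table has cost zero. By items 1–3, the slots of $\mathsf T_j\mathsf U_{j_1}\mathsf U_{j_2}\mathsf U_{j_3}$ produce a factor of $Y$ that begins with $11$ and has the length of a record. This factor is therefore a record $\operatorname{rec}(\tau^j)$, and $\mathsf U_{j_l}$ produces $\tilde\tau^j_l$. Each $\mathsf U_i$ produces the same string in every entry, so there is a $u$ with $\tau^j=u^j$ for all $j$. By item 4, none of these triples is bad. This contradicts unsatisfiability. Costs are integers, so every consistent table costs at least 1. □

The main result now follows by choosing parameters.

THEOREM 3. *There are constants $\gamma>0$ and $k_0$ with the following property. For every $N$ and every odd $k$ with $k_0\le k\le\sqrt N$, there is a dictionary $D$ of size at most $N$, over binary input and output alphabets, that has a consistent table and for which every semidefinite relaxation of $\mathrm{Rules}(D,k)$ with size $r$ and ratio $\alpha$ satisfies*
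$$\alpha r\ \ge\ \begin{cases}2^{\gamma N\log k/k}&\text{if }k\ge2\log N,\\[2pt] 2^{\gamma\min\{2^k,\,N/k\}}&\text{otherwise.}\end{cases}$$

*Proof.* In the first case take $n=\lfloor N/(14Ck)\rfloor$, and let $d$ be the largest power of two with $4d^6\le k/4$. For large $k_0$ we have $d\ge d_0$ and $\log d=\Omega(\log k)$. Also $k-\lambda-1\ge k/2\ge\log N$ and $n+3m\le N$, so (6) holds.

In the second case take $d=d_0$, which makes $\lambda$ a constant, and
$$n=\left\lfloor\min\left\{\frac{2^{k-\lambda-1}}{4C},\ \frac N{14Ck}\right\}\right\rfloor.$$
Again (6) holds.

In both cases $\|D\|\le14km\le N$. Since $N/k\ge k\ge k_0$, the number $n$ is as large as Theorem 2 requires. Lemma 3 and Theorem 2 give $\alpha r\ge d^{\delta n/8}$. □

### 3.4. Consequences

For $2\log N\le k\le\sqrt N$, Theorems 1 and 3 agree up to the constant in the exponent. In this range semidefinite programs cannot improve the order of the exponent achieved by a shortest path computation. This remains true if they are allowed an approximation ratio of $2^{\gamma N\log k/(2k)}$.

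COROLLARY 1. *For a fixed input alphabet and every $k$, Problem 1 can be solved with $2^{O(N\log\log N/\log N)}$ operations. Over binary alphabets, the least size of an exact linear or semidefinite relaxation of $\mathrm{Rules}(D,k)$, maximized over $k$ and over $\|D\|\le N$, is*
$$2^{\Theta(N\log\log N/\log N)}.$$

*Proof.* If $(|\Sigma|+1)^k\le\sqrt N$, there are at most $(N+1)^{\sqrt N}$ tables. We can enumerate them, or use one nonnegative variable for each consistent one. Otherwise $w=\Omega(\log N)$, and Theorem 1 applies. For the lower bound, use Theorem 3 with the least odd $k\ge2\log N$. □

The same upper bounds have exponents of smaller order when $k=o(\log N)$ or $k=\omega(\log N)$. This is the sense in which logarithmic windows are hardest.

Rule costs are not needed for an exponential lower bound. To remove them, use Definition 5 with $\lambda=1$, so that each code $1v1$ is its own single slot. Replace each entry $\langle x,y\rangle$ of a dictionary $D_0$ by $\langle[x],y\rangle$. For each code in use, add the two *guards*
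$$\langle0^k\,1v0\,0^k,\ \varepsilon\rangle,\qquad\langle0^k\,0v1\,0^k,\ \varepsilon\rangle.$$
The guards contain no slot, and they contain every other window of the new dictionary. The tables that satisfy them are therefore exactly those that erase all windows other than slots. Such a table acts on $D_0$ as a *fine morphism*, sending each symbol to at most one letter. The new dictionary has size $O(k\|D_0\|)$.

THEOREM 4. *Let $k\le\sqrt N$ be odd and sufficiently large. There is a dictionary $D$ of size at most $N$, with binary input and unary output, such that under either loss every semidefinite relaxation of $\mathrm{Losses}(D,k)$ satisfies*
$$\alpha r\ge2^{\Omega(\min\{2^k,\,N/k\})}.$$
*For zero–one loss, binary input and any fixed output alphabet, every dictionary of size at most $N$ admits an exact linear relaxation of $\mathrm{Losses}(D,k)$ of size $2^{O(\min\{2^k,\,N/k\})}$.*

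*Proof.* Take $d=d_0$. For all $j\le m$, $l\le3$, $v\in\Omega$ and $\tau\in\Omega^3$, let $D_0$ contain
$$\Big\langle\prod_{\pi\in\Omega^3}\mathsf X_{j,\pi},\ 1\Big\rangle,\qquad
\Big\langle\mathsf V_{j_l,v}\prod_{\pi:\,\pi_l\ne v}\mathsf X_{j,\pi},\ 1\Big\rangle,\qquad
\langle\mathsf X_{j,\tau},\ \varepsilon\rangle.$$
Then $\|D_0\|=O(n)$. For a suitable $n=\Theta(\min\{2^k,N/k\})$ there are enough codes, and the guarded binary version $D$ has size at most $N$.

Let $p_u$ be the loss vector of the table that outputs 1 exactly at the slots of the symbols $\mathsf V_{i,u_i}$ and $\mathsf X_{j,u^j}$. This table fails only on the entries $\langle[\mathsf X_{j,u^j}],\varepsilon\rangle$, with loss 1 on each. Let $c_s$ select the guards, all entries of the first two kinds, and the entries of the third kind whose $\tau$ is bad for $(j,s)$. Then $c_s\cdot p_u=F(z(s,u))$.

Suppose a table has no loss on the selected entries. By the guards, it acts as a fine morphism. By the entries of the first kind, it leaves exactly one symbol $\mathsf X_{j,\tau^j}$ unerased for each $j$. By those of the second kind, $\mathsf V_{j_l,v}$ is unerased exactly when $v=\tau^j_l$, so the triples agree on shared variables. By those of the third kind, no triple is bad. This contradicts unsatisfiability, so Theorem 2 applies.

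For the upper bound, there are at most $\sum_{i,i'\ge0}2^{k-i-i'}=2^{k+2}$ padded binary windows, and hence $2^{O(2^k)}$ tables. Alternatively, at most $2N/k$ entries have $|x|>h$, and these have at most $2^{2N/k}$ joint loss patterns. An input of length at most $h$ shares no window with other inputs. If it occurs in $e$ entries, they have at most $e+1$ loss patterns. The convex hull is the product of the corresponding polytopes, so $2^{2N/k}+O(N)=2^{O(N/k)}$ inequalities suffice. □

The guards also give a weaker, conditional bound for unrestricted algorithms. Jansche (2004) reduces 3SAT with $m$ clauses to the existence of a consistent fine morphism, using at most $20m$ input symbols and a dictionary of size at most $52m$. For any odd $k\ge\log(20m)+2$, the guarded version is an equivalent binary dictionary of size $O(km)$. Suppose consistency could be decided in time $2^{O((N/k)^{1-\eta})}N^{O(1)}$, or in time $2^{O(2^{(1-\eta)k})}N^{O(1)}$, for some $0<\eta<1$. Then 3SAT would be solvable in time $2^{O(m^{1-\eta})}$, contrary to the Satisfiability Hypothesis of Stearns and Hunt (1990).

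## 4. Conclusions and directions for further research

Treating windows as unrelated symbols hides how the difficulty of learning varies with the window. For binary dictionaries of a given size, the worst-case size of linear and semidefinite relaxations first grows doubly exponentially in $k$. It peaks when $k$ is logarithmic in the size of the dictionary, and then falls.

### 4.1. Remaining gaps

For cheapest consistent tables over binary alphabets, our bounds match when $2\log N\le k\le\sqrt N$. They also match when $k\ge k_0$ and $k2^k\le N$, where listing all tables is optimal up to the constant in the exponent. Between these ranges the exponents differ by a factor of at most $O(\log\log N)$. We also do not know whether the factor $\log k$ is needed for unary output, or for $\mathrm{Losses}(D,k)$ under Levenshtein loss.

### 4.2. Other algorithms

Theorems 3 and 4 concern one relaxation serving many objectives. They do not bound the time needed to decide consistency, and they do not cover methods that add constraints after seeing the objective. For unrestricted algorithms, the Satisfiability Hypothesis excludes polynomial savings in the exponent but says nothing about logarithmic ones. It would be interesting to know whether solvers that branch on alignments also need $2^{\Omega(N\log k/k)}$ steps.
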